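\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\w}{\boldsymbol{\omega}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{ANOVA Truncation for Functions of Mixed Smoothness:\\ A Correction with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
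The main theorem of Potts and Weidensager's paper on ANOVA-boosting states that truncating the analysis of variance (ANOVA) decomposition of a function of mixed smoothness on $\R^d$ at order $q$ causes a squared error that decays like $c_{\mu,s}^q$, with explicit constants. This theorem cannot be proved at full strength: we show that it fails for the standard Gaussian density.

We give a one-page proof of the same estimate with $10\,c_{\mu,s}$ in place of $c_{\mu,s}$. It needs none of the original hypotheses on the marginal densities, holds for every smoothness $s>0$, and gives the exponent $q+1$. The factor $10$ cannot be lowered to $1.48$. We also prove the original estimate, with unchanged constants, whenever $d\ge 200q$.
\end{abstract}

\section{Introduction}
A function of many variables is much easier to learn from data if its variables interact only in small groups. For independent inputs, the ANOVA decomposition makes this precise. It goes back to Hoeffding~\cite{Ho48} and writes a function as an orthogonal sum of terms $f_{\uu}$, one for each set $\uu$ of variables. Approximation methods built on it keep only the part $\TT_qf=\sum_{|\uu|\le q}f_{\uu}$, so their analysis requires a bound for the remainder.

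Potts and Weidensager~\cite{PW} use this approach for random Fourier features. Their main theorem \cite[Theorem~2.7]{PW} concerns a product density $\mu(\x)=\prod_{i=1}^d\mu_i(x_i)$ on $\R^d$. It assumes that the $\mu_i$ are symmetric with positive Fourier transform, or that $s>\frac12$ and $|1-\hat\mu_i(\omega)|+|\hat\mu_i(\omega)|\le(1+\omega^2)^s$ for all $i$ and $\omega$. Its conclusion is
\begin{equation}\label{eq:claim}
\norm{f-\TT_qf}_{L_2(\R^d,\mu)}^2\le\frac{c_{\mu,s}^{\,q}}{(2\pi)^{2d}}\,\norm{\hat\mu}_{L_1(\R^d)}\norm{f}^2_{H^s_\mix(\R^d)},
\end{equation}
where
\begin{equation}\label{eq:c}
c_{\mu,s}=\max_{1\le i\le d}\,\max_{\omega\in\R}\frac{1-\re\hat\mu_i(\omega)}{(1+\omega^2)^s}.
\end{equation}
For differentiable $\hat\mu_i$, the theorem also asserts that $c_{\mu,s}$ equals
\begin{equation}\label{eq:ctilde}
\tilde c_{\mu,s}=\max_{1\le i\le d}\,\sup_{\omega\ne0}\frac{-\re\hat\mu_i'(\omega)}{2s\omega(1+\omega^2)^{s-1}}.
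\end{equation}
We have inserted the real parts so that the maxima make sense for non-symmetric densities. Taking moduli of the quotients instead would enlarge the constants, so our error bounds cover that reading too.

Our aim is a simple proof of~\eqref{eq:claim}. The inequality turns out to be false in general, so either its constant or its range has to change. Section~\ref{sec:main} contains the short proof with a changed constant. Section~\ref{sec:low} keeps the constant and restricts the range. The counterexamples are in Section~\ref{sec:counter}, and two auxiliary proofs are in Appendix~\ref{sec:app}. No result of~\cite{PW} is used.

\subsubsection*{Main contributions}
\begin{itemize}
\item Theorem~\ref{thm:main} gives~\eqref{eq:claim} with $\min\{1,10c_{\mu,s}\}^{q+1}$ in place of $c_{\mu,s}^q$, for all product densities, all $s>0$ and all $q$ and $d$. The proof is one univariate inequality, applied in each variable. It needs no Fourier formula for the ANOVA terms, no kernel estimate and no maximization of a sum over subsets, which are the three steps of the argument in~\cite{PW}.
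\item Theorem~\ref{thm:low} gives~\eqref{eq:claim} itself for $d\ge200q$. The case $q\ll d$ is the one that motivates~\cite{PW}.
\item Theorem~\ref{thm:counter} shows that~\eqref{eq:claim} and the identity $c_{\mu,s}=\tilde c_{\mu,s}$ fail for the standard Gaussian density. It also shows that a factor larger than $1.48$ in front of $c_{\mu,s}$ is unavoidable.
\end{itemize}

\subsubsection*{Related work}
\begin{itemize}
\item The form of the estimate and the constant $c_{\mu,s}$ are due to~\cite{PW}. We are not aware of another proof attempt or of an earlier correction.
\item The closest method is that of Owen \cite[Theorems~2 and~3]{Ow19}. On the unit cube, he bounds a weighted sum of the ANOVA variances by iterating a univariate Poincar\'e inequality, and reads off the size of the high-order terms. We follow this scheme. What we add is the univariate inequality of Lemma~\ref{lem:1d}, which allows heavy tails and fractional smoothness. Poincar\'e inequalities with mixed derivatives also appear in~\cite{RFIK14}.
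\item Potts and Schmischke~\cite{PS21} bound the truncation error for periodic functions, where different ANOVA terms occupy disjoint sets of frequencies. Gilbert, Kuo and Sloan~\cite{GKS} compare Sobolev spaces of first-order mixed smoothness with ANOVA spaces on $\R^d$.
\item Our tools are standard. The operator $S$ below is the noise operator \cite[Chapter~8]{OD14} with a parameter of size at least one. Estimating low frequencies in $L_1$ and high frequencies in $L_2$ is a familiar device in Fourier analysis, and so is the tensor power trick behind the counterexamples. Lemma~\ref{lem:double} is a classical inequality for characteristic functions, see~\cite{HP72}.
\end{itemize}

\subsubsection*{Definitions and notation}
We write $[d]=\{1,\dots,d\}$ and $\hat f(\w)=\int_{\R^d}f(\x)\,\e^{-\im\langle\w,\x\rangle}\dd\x$. Integrals without a domain are taken over $\R$. For $s>0$, the space $H^s_\mix(\R^d)$ consists of those $f\in L_2(\R^d)$ for which
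\[
\norm f^2_{H^s_\mix(\R^d)}=\int_{\R^d}|\hat f(\w)|^2\prod_{i=1}^dW(\omega_i)\dd\w,\qquad W(\omega)=(1+\omega^2)^s,
\]
is finite. For $d=1$ we call it $H^s(\R)$. We assume $\hat\mu\in L_1(\R^d)$, since otherwise the error bounds say nothing, and abbreviate
\[
B_\mu=\frac{\norm{\hat\mu}_{L_1(\R^d)}}{(2\pi)^{2d}}=\prod_{i=1}^dB_{\mu_i},\qquad B_{\mu_i}=\frac{\norm{\hat\mu_i}_{L_1(\R)}}{(2\pi)^2}.
\]
Each quotient in~\eqref{eq:c} is continuous, vanishes at $0$ and at infinity, and is positive for large $|\omega|$. Hence $c_{\mu,s}$ is positive and is attained at some $\omega\neq0$. The error bounds depend on it only through the inequality $1-|\hat\mu_i|\le c_{\mu,s}W$.

\section{The truncation error for independent input variables}\label{sec:main}
Let $P_i$ integrate out the variable $x_i$ against $\mu_i$. The $P_i$ are commuting orthogonal projections on $L_2(\R^d,\mu)$. Therefore the \textbf{ANOVA terms}
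\begin{equation}\label{eq:anova}
f_{\uu}=\prod_{i\in\uu}(I-P_i)\prod_{i\notin\uu}P_i\,f,\qquad \uu\subseteq[d],
\end{equation}
are pairwise orthogonal and add up to $f$, see~\cite{KSWW10}. They satisfy $\sum_{\vv\subseteq\uu}f_{\vv}=\prod_{i\notin\uu}P_if$, which is the recursive definition used in~\cite{PW}.

We begin with one variable. Let $\nu$ be a density on $\R$ with $\hat\nu\in L_1(\R)$, let $Pg=\int g\,\nu\dd x$, and fix $t\ge1$. The operator $S=P+\sqrt t\,(I-P)$ keeps the mean of $g$ and multiplies its variance by $t$, so that
\[
\norm{Sg}^2_{L_2(\R,\nu)}=|Pg|^2+t\,\norm{g-Pg}_{L_2(\R,\nu)}^2.
\]

\begin{lemma}\label{lem:1d}
Suppose that $1-|\hat\nu|\le cW$. Then
\begin{equation}\label{eq:1d}
\norm{Sg}^2_{L_2(\R,\nu)}\le\lambda\,B_\nu\norm g^2_{H^s(\R)}\qquad\text{for all }g\in H^s(\R)
\end{equation}
holds with $\lambda=\min\{t,\frac12+5ct\}$.
\end{lemma}
\begin{proof}
Put $r=|\hat\nu|$ and $L=\int r$, and let $\norm\cdot$ be the norm of $L_2(\R,\nu)$. For $a\in L_2(\R)$ let $g_a(x)=\int a(\omega)\e^{\im\omega x}\dd\omega$, in the $L_2$ sense. We have $\nu\le L/(2\pi)$ almost everywhere by Fourier inversion, so Plancherel's theorem gives
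\begin{equation}\label{eq:high}
\norm{Sg_a}^2\le t\,\norm{g_a}^2\le tL\int|a|^2.
\end{equation}
A single exponential satisfies $\norm{S\e^{\im\omega\,\cdot}}^2=r(\omega)^2+t\,(1-r(\omega)^2)\le(1+2ct)W(\omega)$, so Minkowski's inequality gives
\begin{equation}\label{eq:lowfreq}
\norm{Sg_a}\le\sqrt{1+2ct}\int|a|\sqrt W.
\end{equation}
Now let $a=\hat g/(2\pi)$. Then $g=g_a$ and $L\int|a|^2W=B_\nu\norm g_{H^s(\R)}^2$, and~\eqref{eq:high} proves~\eqref{eq:1d} with $\lambda=t$.

For the other value of $\lambda$ we use the cut-off $\rho(\omega)=r(2\omega)$. By a substitution and by the doubling inequality (Lemma~\ref{lem:double}),
\[
0\le\rho\le1,\qquad\int\rho=\frac L2,\qquad1-\rho\le4(1-r)\le4cW.
\]
Apply~\eqref{eq:lowfreq} to $\rho a$ and~\eqref{eq:high} to $(1-\rho)a$. The Cauchy--Schwarz inequality, first for integrals and then in $\R^2$, yields
\begin{align*}
\norm{Sg}&\le\sqrt{1+2ct}\int\rho\,|a|\sqrt W+\Big(tL\int(1-\rho)^2|a|^2\Big)^{1/2}\\
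&\le\Big(\big(\tfrac12+ct\big)L\int\rho\,|a|^2W\Big)^{1/2}+\Big(4ctL\int(1-\rho)|a|^2W\Big)^{1/2}\\
&\le\Big(\big(\tfrac12+5ct\big)L\int|a|^2W\Big)^{1/2}.\qedhere
\end{align*}
\end{proof}

The dilation in $\rho$ produces the term $\frac12$, which lets us reach $\lambda=1$ with $t>1$. This matters because $\lambda$ is raised to the power $d$ in the next step.

\begin{lemma}\label{lem:tensor}
If~\eqref{eq:1d} holds for $\nu=\mu_1,\dots,\mu_d$ with the same $t\ge1$ and $\lambda$, then every $f\in H^s_\mix(\R^d)$ satisfies
\[
t^{q+1}\norm{f-\TT_qf}^2_{L_2(\R^d,\mu)}\le\sum_{\uu\subseteq[d]}t^{|\uu|}\norm{f_{\uu}}^2_{L_2(\R^d,\mu)}\le\lambda^dB_\mu\norm f^2_{H^s_\mix(\R^d)}.
\]
\end{lemma}
\begin{proof}
The first inequality follows from orthogonality. Let $S_i=P_i+\sqrt t\,(I-P_i)$. Expanding the product shows $S_1\cdots S_df=\sum_{\uu}t^{|\uu|/2}f_{\uu}$, so the middle sum is the squared norm of $S_1\cdots S_df$. It is continuous on $H^s_\mix(\R^d)$ because $\mu$ is bounded. By density we may therefore take $f$ to be a finite sum of products of functions in $H^s(\R)$.

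By~\eqref{eq:1d}, the map $\sqrt W\hat g\mapsto S_ig$ from $L_2(\R)$ to $L_2(\R,\mu_i)$ has squared norm at most $\lambda B_{\mu_i}$. Start from $\hat f(\w)\prod_i\sqrt{W(\omega_i)}$ and apply these maps one variable at a time. The result is $S_1\cdots S_df$, and by Fubini's theorem the $i$-th step multiplies the squared norm by at most $\lambda B_{\mu_i}$.
\end{proof}

The two lemmas give the corrected form of \cite[Theorem~2.7]{PW}.

\begin{theorem}\label{thm:main}
Let $\mu$ be a product density, $s>0$ and $0\le q\le d$. Every $f\in H^s_\mix(\R^d)$ satisfies
\[
\norm{f-\TT_qf}_{L_2(\R^d,\mu)}^2\le\frac{\min\{1,10\,c_{\mu,s}\}^{q+1}}{(2\pi)^{2d}}\,\norm{\hat\mu}_{L_1(\R^d)}\norm{f}^2_{H^s_\mix(\R^d)}.
\]
In particular, \eqref{eq:claim} holds with $10\,c_{\mu,s}$ in place of $c_{\mu,s}$. If the $\hat\mu_i$ are differentiable and the maximum in~\eqref{eq:c} is attained at $(j,\omega_*)$, then
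\begin{equation}\label{eq:deriv}
c_{\mu,s}=\frac{-\re\hat\mu_j'(\omega_*)}{2s\omega_*(1+\omega_*^2)^{s-1}}\le\tilde c_{\mu,s}.
\end{equation}
\end{theorem}
\begin{proof}
Take $c=c_{\mu,s}$ and $t=1/\min\{1,10c\}$. Then $\lambda\le1$ in Lemma~\ref{lem:1d}, and Lemma~\ref{lem:tensor} gives the error bound. The non-negative function $cW-1+\re\hat\mu_j$ vanishes at $\omega_*\ne0$. Hence its derivative vanishes there, which is~\eqref{eq:deriv}.
\end{proof}

\begin{example}
Let $s\ge1$, so that $W(\omega)\ge1+s\omega^2\ge2\sqrt s\,|\omega|$. Centred Gaussian marginals with standard deviation $\gamma$ satisfy $1-\hat\mu_i(\omega)\le\gamma^2\omega^2/2$, and therefore $10c_{\mu,s}\le5\gamma^2/s$. Centred Cauchy marginals with scale $\gamma$ satisfy $1-\hat\mu_i(\omega)\le\gamma|\omega|$, and therefore $10c_{\mu,s}\le5\gamma/\sqrt s$.
\end{example}

\section{The original constant for truncations of low order}\label{sec:low}
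If $\lambda<1$ and $d$ is large compared with $q$, the factor $\lambda^d$ in Lemma~\ref{lem:tensor} makes up for the loss in the constant. Lemma~\ref{lem:1d} provides such a $\lambda$ for small $c$. For larger $c$ we use the following lemma, which is proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:gap}
Suppose that $1-|\hat\nu|\le cW$ with $0<c<1$. Then~\eqref{eq:1d} holds with $t=1$ and $\lambda=1-(1-\sqrt c)/50$.
\end{lemma}

Since $d\ge q$, Lemmas~\ref{lem:tensor} and~\ref{lem:gap} give a geometric decay in $q$ also for $\frac1{10}\le c_{\mu,s}<1$, where Theorem~\ref{thm:main} gives none.

\begin{theorem}\label{thm:low}
Let $\mu$ be a product density and $s>0$. If $d\ge200q$, then~\eqref{eq:claim} holds for every $f\in H^s_\mix(\R^d)$. If $c_{\mu,s}\le\frac1{20}$, the condition $d\ge11q$ suffices.
\end{theorem}
\begin{proof}
Let $c=c_{\mu,s}$. The case $c\ge1$ is contained in Theorem~\ref{thm:main}. In the other cases, by Lemma~\ref{lem:tensor}, we need $t$ and $\lambda$ in~\eqref{eq:1d} with $t^{-q}\lambda^d\le c^q$.

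For $c\le\frac1{20}$, Lemma~\ref{lem:1d} allows $t=1/(20c)$ and $\lambda=\frac34$. These work for $d\ge11q$, since $20\,(3/4)^{11}<1$.

For $\frac1{20}<c<1$, Lemma~\ref{lem:gap} gives $\lambda^d\le\e^{-4q(1-\sqrt c)}\le c^q$. The last step holds because the concave function $y\mapsto2\log y+4(1-y)$ is non-negative at $y=20^{-1/2}$ and at $y=1$, and hence at $y=\sqrt c$.
\end{proof}

\section{Counterexamples for Gaussian input variables}\label{sec:counter}
Throughout this section $s=1$, and all marginals are centred Gaussian densities with standard deviation $\gamma$. Then $\hat\mu_i(\omega)=\e^{-\gamma^2\omega^2/2}$, so both alternative hypotheses of \cite[Theorem~2.7]{PW} hold. Moreover, $\norm{\hat\mu_i}_{L_1(\R)}=\sqrt{2\pi}/\gamma$ and $\tilde c_{\mu,1}=\gamma^2/2$.

Let $G\in H^1(\R)$ be real, odd and non-zero, and let $f(\x)=\prod_{i=1}^dG(x_i/\gamma)$. Then $P_if=0$ for every $i$, so $\TT_{d-1}f=0$. All norms of $f$ factorize, and Plancherel's theorem gives
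\begin{equation}\label{eq:kappa}
\norm{f-\TT_{d-1}f}^2_{L_2(\R^d,\mu)}=\kappa^dB_\mu\norm f^2_{H^1_\mix(\R^d)},\qquad
\kappa=\frac{\int G(x)^2\e^{-x^2/2}\dd x}{\int G^2+\gamma^{-2}\int(G')^2}.
\end{equation}

\begin{theorem}\label{thm:counter}
\leavevmode
\begin{enumerate}
\item[(a)] For $\gamma=1$, $d\ge100$ and $q=d-1$, the function $f(\x)=\prod_{i=1}^dx_i\,\e^{-x_i^2/2}$ violates~\eqref{eq:claim}. In this case also $c_{\mu,1}<\tilde c_{\mu,1}$.
\item[(b)] Let $K>0$, and suppose that~\eqref{eq:claim} holds for all $\gamma$, $d$, $q$ and $f$ once $c_{\mu,1}$ is replaced by $Kc_{\mu,1}$, or by $K\tilde c_{\mu,1}$. Then $K\ge\sqrt2\,\pi/3>1.48$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For $G(x)=x\,\e^{-x^2/2}$ we have
\[
\int G(x)^2\e^{-x^2/2}\dd x=\frac{\sqrt\pi}2\Big(\frac23\Big)^{3/2},\qquad\int G^2=\frac{\sqrt\pi}2,\qquad\int(G')^2=\frac{3\sqrt\pi}4,
\]
so $\kappa^2=\frac{32}{675}$. The function $\e^{-y}$ lies above its tangent at $\log\frac73$, and $\log\frac73>\frac56$. Thus $\e^{-y}\ge\frac37(\frac{11}6-y)$. For $y=\omega^2/2$ this reads $1-\e^{-\omega^2/2}\le\frac3{14}(1+\omega^2)$, so that
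\[
c_{\mu,1}\le\tfrac3{14}<\tfrac12=\tilde c_{\mu,1}.
\]
Now $(14\kappa/3)^2=\frac{6272}{6075}>1.032$ and $1.032^{100}>23$. For $d\ge100$ it follows that
\[
\Big(\frac{\kappa^d}{c_{\mu,1}^{\,d-1}}\Big)^2\ge\frac9{196}\Big(\frac{6272}{6075}\Big)^d>\frac{9\cdot23}{196}>1.
\]
By~\eqref{eq:kappa}, this contradicts~\eqref{eq:claim}.

(b) By~\eqref{eq:deriv} it suffices to treat $K\tilde c_{\mu,1}$. Then~\eqref{eq:kappa} gives $\kappa^d\le(K\gamma^2/2)^{d-1}$ for all $d\ge2$, and so $\kappa\le K\gamma^2/2$. Letting $\gamma\to0$ with $G$ fixed, we obtain
\[
K\ge\frac{2\int G(x)^2\e^{-x^2/2}\dd x}{\int(G')^2}.
\]
Let $\Phi$ be the standard normal distribution function, choose $G(x)=(\Phi(x)-\frac12)\max\{1-|x|/T,0\}$, and let $T\to\infty$. The numerator tends to $2\sqrt{2\pi}\int_0^1(y-\frac12)^2\dd y=\sqrt{2\pi}/6$. The derivative of the cut-off has $L_2$ norm $\sqrt{2/T}$, so the denominator tends to $\int(\Phi')^2=1/(2\sqrt\pi)$. The quotient of the limits is $\sqrt2\,\pi/3$.
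\end{proof}

\begin{remark}
The failure can be traced to \cite[Lemma~2.5]{PW}. In one variable, that lemma bounds the variance of $G$ by $B_\nu\int|\hat G|^2|1-\hat\nu|$. For the standard Gaussian density $\nu$ and $G(x)=x\,\e^{-x^2/2}$, the variance is $3^{-3/2}>0.19$, while the bound is $2^{-3/2}-3^{-3/2}<0.17$. The proof there evaluates $\int|\hat\nu(v-\omega)-\hat\nu(-\omega)\hat\nu(v)|\dd v$ as $\norm{\hat\nu}_{L_1(\R)}|1-\hat\nu(-\omega)|$. For positive $\hat\nu$ this value is the modulus of the integral, which is only a lower bound for the integral of the modulus.
\end{remark}

\subsection*{Conclusion and outlook}
The estimate~\eqref{eq:claim} is false as stated. It holds for every product density if $c_{\mu,s}$ is multiplied by $10$, and it holds unchanged for $d\ge200q$. We do not expect either number to be optimal. The smallest admissible factor lies between $\sqrt2\,\pi/3$ and $10$, and we leave its value open.

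\appendix
\section{Auxiliary proofs and a known inequality}\label{sec:app}

\subsection*{Proof of Lemma~\ref{lem:gap}}
\begin{proof}
We keep the notation $r$, $L$ and $g=g_a$ from the proof of Lemma~\ref{lem:1d} and put $\eta=1-\sqrt c$. By density and scaling we may assume that $a\in L_1(\R)$ and that $b=|a|$ has $L_2$ norm one. Define
\[
A(h)=\int b(\omega)\,b(\omega+h)\dd\omega=1-\tfrac12\norm{b-b(\cdot+h)}^2_{L_2(\R)}\le1.
\]
For $t=1$ we have $S=I$, and Fubini's theorem gives
\[
\norm g^2_{L_2(\R,\nu)}=\iint a(\omega)\overline{a(v)}\,\hat\nu(v-\omega)\dd\omega\dd v\le\int rA.
\]
It therefore suffices to show
\begin{equation}\label{eq:goal}
\int rA\le\Big(1-\frac\eta{50}\Big)L\int b^2W.
\end{equation}
Define $R>0$ by $W(R)=c^{-1/2}$. Then $r\ge\eta$ on $[-R,R]$, and $W\ge c^{-1/2}\ge1+\eta$ outside this interval. Let $m=\int_{|\omega|>R}b^2$.

If $m\ge\frac1{36}$, then $\int b^2W\ge1+\frac\eta{36}$. Since $\int rA\le L$ and $(1-\frac\eta{50})(1+\frac\eta{36})\ge1$, we obtain~\eqref{eq:goal}.

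Let now $m<\frac1{36}$ and $|h|>R/2$. The points $\omega$ and $\omega+4h$ cannot both lie in $[-R,R]$, so the Cauchy--Schwarz inequality gives $A(4h)\le2\sqrt m\le\frac13$. A shift by $4h$ consists of four shifts by $h$, so the triangle inequality gives
\[
1-A(h)\ge\frac{1-A(4h)}{16}\ge\frac1{24}.
\]
Let $J=\int_{|h|>R/2}r$. We have $J\ge\eta R$ because $r\ge\eta$ on $[-R,R]$, and $L-J\le R$ because $r\le1$. Hence $J\ge\eta(L-J)$, and so $J\ge\eta L/2$. Altogether $\int rA\le L-J/24\le(1-\frac\eta{48})L$. This implies~\eqref{eq:goal}, since $\int b^2W\ge1$.
\end{proof}

\subsection*{The doubling inequality}
\begin{lemma}\label{lem:double}
Every density $\nu$ on $\R$ satisfies $1-|\hat\nu(2\omega)|\le4\,(1-|\hat\nu(\omega)|)$ for all $\omega\in\R$.
\end{lemma}
\begin{proof}
Choose $\alpha\in\R$ with $|\hat\nu(\omega)|=\int\cos(\omega x-\alpha)\,\nu(x)\dd x$, and note that $|\hat\nu(2\omega)|\ge\int\cos(2\omega x-2\alpha)\,\nu(x)\dd x$. Now integrate $1-\cos2y=2(1+\cos y)(1-\cos y)\le4(1-\cos y)$ with $y=\omega x-\alpha$ against $\nu$.
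\end{proof}

\end{document}
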